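# Non-normal G-deviations in kernel density estimation: sharp thresholds in the super-optimal case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the smoothness of $G$ can be lowered in Berzin-Joseph's central limit theorem for the $G$-deviation. The density $s$ is smooth and positive, the kernel is smooth and compactly supported, and $h\asymp n^{-1/\beta}$ with $\beta>5$. The function $G\neq0$ is $\alpha$-Hölder, $0\le\alpha\le1/2$, and is supported in an interval of regular values of $s''$. We prove that the deviation is asymptotically normal for all such $G$ and all such kernels if and only if $\beta$ lies outside the open interval $\big((19+4\alpha)/3,\ 8-2\alpha\big)$. Inside it we construct a $G$ for which no centring and scaling give a non-degenerate normal limit. The construction works with every such kernel if $\beta\le7$, and with one explicit kernel if $\beta>7$.

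### G-déviations non gaussiennes de l'estimateur à noyau : seuils exacts dans le cas sur-optimal

**Résumé.** Pour une densité et un noyau réguliers, une fenêtre $h\asymp n^{-1/\beta}$, $\beta>5$, et une fonction $G$ höldérienne portée par un intervalle de valeurs régulières de $s''$, nous déterminons les exposants $\beta$ pour lesquels la $G$-déviation peut ne pas être asymptotiquement normale.

## Version française abrégée

Soit $\alpha\le1/2$ l'exposant de Hölder de $G$. Sous les hypothèses de la section 2, si $(19+4\alpha)/3<\beta<8-2\alpha$, le théorème 1 fournit une fonction $G$ dont la déviation normalisée admet une limite non gaussienne le long d'une sous-suite. Le noyau est arbitraire lorsque $\beta\le7$ ; il est construit explicitement lorsque $\beta>7$. Pour tous les autres $\beta>5$, extrémités comprises, le théorème 2 montre qu'un tel exemple n'existe pas.

## 1. Introduction and notation

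**1.** Consider a sample $X_1,\dots,X_n$ with distribution function $F$ and density $s$ on $[0,1]$. Given a kernel $\varphi$, put $\varphi_h=h^{-1}\varphi(\cdot/h)$, $K_2=\int v^2\varphi(v)\,dv$ and $\hat s_n(u)=n^{-1}\sum_i\varphi_h(u-X_i)$. Let
$$Y_n=\frac{2(\hat s_n-s)}{K_2h^2},\qquad T_n(G)=\int_h^{1-h}G(Y_n(u))\,du,\qquad c_n=\frac{2}{K_2\sqrt n\,h^2}.$$
The $G$-deviation is $D_{n,G}=(T_n(G)-ET_n(G))/c_n$. We take $h\asymp n^{-1/\beta}$. The super-optimal case is $\beta>5$, and then $Y_n$ is close to $s''$.

Berzin-Joseph [4, Theorem 4 and Remark 4] obtained a normal limit for $D_{n,G}$ when $G\in C^3$ has a polynomially bounded third derivative and $\beta>11/2$, and also when $G$ is a polynomial and $\beta>5$. Normal limits are known as well for the integrated square error (Hall [9]), for $L_p$-deviations ([3], [5], [6], [8]) and for the measure of the error of plug-in level sets (Mason and Polonik [12]). Several of these integrands are not smooth, and $Y_n$ is essentially $2h$-dependent. One might therefore expect a rough $G$ to change the normalization and nothing else.

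**2.** We show that this is false, and we find exactly where, for $\alpha$-Hölder functions $G$ supported in an interval of regular values of $s''$. Counterexamples exist when
$$\frac{19+4\alpha}{3}<\beta<8-2\alpha \tag{1}$$
(Theorem 1), and for no other $\beta>5$ (Theorem 2). For bounded Borel functions the exceptional windows are the powers strictly between $n^{-3/19}$ and $n^{-1/8}$. The range shrinks to $n^{-1/7}$ and disappears at $\alpha=1/2$. To our knowledge, neither the failure of normality nor a central limit theorem for arbitrary bounded Borel $G$ in this range of windows has been obtained before.

The two thresholds have different origins. For $\beta\le7$, a narrow oscillation of $G$ detects individual critical values of $Y_n$. For $\beta>7$ there are no critical points at these levels, but $G$ can resonate with the square of the noise while being almost orthogonal to the noise itself.

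## 2. Hypotheses and notation

The following hypotheses hold throughout.

(H1) The kernel $\varphi$ is an even $C^\infty$ probability density supported in $[-1,1]$.

(H2) The density $s$ is positive and $C^\infty$ on $[0,1]$.

(H3) $J\subset s''([0,1])$ is a compact interval with non-empty interior. It contains neither $s''(0)$, nor $s''(1)$, nor any critical value of $s''$.

(H4) $h\asymp n^{-1/\beta}$, with $\beta>5$.

By Sard's theorem, such a $J$ exists whenever $s''$ is not constant. An example is $s(u)=\frac45(1+u^3)$, $J=[1,2]$.

We write $\mathcal C^\alpha(J)$ for the $\alpha$-Hölder functions on $\mathbb R$ that vanish outside $J$. The norm $\|\cdot\|_{(\alpha)}$ is the sum of the supremum norm and the Hölder constant. For $\alpha=0$ the class consists of all bounded Borel functions vanishing outside $J$. Set
$$\varepsilon=\frac{c_n}{\sqrt h}\asymp h^{(\beta-5)/2},\qquad \rho=\frac h\varepsilon\asymp h^{(7-\beta)/2},\qquad\tau=\frac1\rho,\qquad\eta_n=\varepsilon^2h^2\log n .$$

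The letter $N$ denotes a standard Gaussian variable, and $\langle\omega\rangle=(1+\omega^2)^{1/2}$. The positive constants $c,C$ do not depend on $n$, which is always large. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. A variable is *negligible* if each of its $L^p$ norms, $p<\infty$, is $O(n^{-k})$ for every $k$.

## 3. Gaussian approximation

By (H3), there is a compact interval $J'$, containing $J$ in its interior, whose preimage under $s''$ is a finite union of disjoint intervals $I_i\subset(0,1)$, each mapped diffeomorphically onto $J'$. We call the $I_i$ *branches*. All the test functions $G$, $G_n$ below are uniformly bounded and supported in a fixed compact subset of the interior of $J'$.

On $[h,1-h]$, the function $m_h=EY_n$ satisfies $m_h-s''=O(h^2)$, together with all derivatives. With $b^F$ an $F$-Brownian bridge and $W$ a Brownian motion, define
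$$Y^b(u)=m_h(u)+c_n\!\int\varphi_h(u-v)\,db^F(v),\qquad Y^W(u)=m_h(u)+c_n\!\int\varphi_h(u-v)\sqrt{s(v)}\,dW(v),$$
and let $T^b,T^W$ be the corresponding integrals.

Bernstein's inequality and Gaussian tail bounds, applied on a grid, show that for each $k$ the event $\sup|(Y-m_h)^{(k)}|\le\varepsilon h^{-k}\log n$ is overwhelming for $Y=Y_n,Y^b,Y^W$. Up to negligible terms, we may thus integrate over the branches only. Their contributions to $T^W$ are independent.

The KMT theorem [11] provides a coupling with
$$P\big(\sqrt n\sup|\sqrt n(F_n-F)-b^F|>C\log n+x\big)\le Ce^{-cx},$$
where $F_n$ is the empirical distribution function. Integration by parts gives
$$\big\|\sup|(Y_n-Y^b)^{(k)}|\big\|_{L^2}\le C\eta_nh^{-k},\qquad k=0,1.\tag2$$

Fix a closed interval $U\subset(0,1)$ containing the branches in its interior, and let $\Xi=\int_U\sqrt s\,dW$. The law of $db^F$ on $U$ has, with respect to that of $\sqrt s\,dW$, the bounded density
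$$(1-F(U))^{-1/2}\exp\Big(-\frac{\Xi^2}{2(1-F(U))}\Big),\qquad F(U)=\int_Us .\tag3$$

Now fix a branch. Extend $s$ and $m_h$ from a neighbourhood of it to $\mathbb R$, so that $s\asymp1$, $|m_h'|\asymp1$, all derivatives of $s$ and $m_h'$ are uniformly bounded, and $m_h$ converges with all derivatives to some $m$. After the change of time $u=ht$, the branch contributes $hS(g)$ to $T^W(G)$, up to a negligible term. Here $g=G(\varepsilon\,\cdot)$ and
$$S(g)=\int_{\mathbb R}g(V(t))\,dt,\quad V=\mu+Z,\quad\mu(t)=\frac{m_h(ht)}\varepsilon,\quad Z(t)=\int\varphi(t-x)\sqrt{s(hx)}\,dW(x),$$
with a rescaled Brownian motion still denoted by $W$. Note that $|\mu'|\asymp\rho$.

We shall twice use the identity
$$\int\big[G(y_1)-G(y_0)\big]du=-\int_0^1\!\!\int G(y_a)\Big(\frac{\Delta}{y_a'}\Big)'du\,da,\qquad y_a=y_0+a\Delta .\tag4$$
It holds on a compact interval if the $y_a$ are $C^2$ without critical points and if, near each end, either $\Delta=0$ or the $y_a$ avoid the support of $G$. For smooth $G$ it is an integration by parts. It extends to bounded Borel $G$ because both sides are continuous in $G\in L^1$.

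**LEMMA 1.** – *Let $G_n\to G$ in $L^1$, and let $\sigma_n$ be the standard deviation of $hS(G_n(\varepsilon\,\cdot))$. Then $\liminf\sigma_n/c_n\ge c\|G'\|_2$, where $\|G'\|_2=\infty$ if the distribution $G'$ is not in $L^2$.*

*Proof.* – We use the Chapman–Robbins argument, in the original time $u$. Take $\chi\in C_c^\infty$ and $\theta=m'\,\chi(m)$, with $\int\theta^2/s\le1$. Shifting $\sqrt s\,dW$ by $\theta\,dv$ has a likelihood ratio of variance at most $e-1$. The shift therefore changes the mean of $hS$ by at most $2\sigma_n$.

This change is the expectation of the left side of (4) for $G_n$, with
$$y_0=m_h+\varepsilon\sqrt v\,N,\qquad\Delta=c_n\,\varphi_h*\theta,\qquad v(u)=\int\varphi^2(r)s(u-hr)\,dr .$$
The event $|N|>\log n$ contributes $o(c_n)$. Outside it, $y_a\to m$ uniformly in $C^2$, so the right side of (4) is $\pm c_n(\int G\chi'+o(1))$. Since $\int\theta^2/s\asymp\|\chi\|_2^2$, the supremum over $\chi$ gives the result. ∎

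**LEMMA 2.** – *For each $n$, let $S=L+\sum_jd_j$ (an $L^2$-convergent sum) have variance $\sigma^2>0$. Assume that $L$ is a Wiener integral, and that $d_j$ is centred and depends only on $dW$ in $[j-7,j+7]$. If $\sum_jE|d_j|^p=o(\sigma^p)$ for some $p>2$, then $S/\sigma\xrightarrow{\mathcal D}N$. Moreover, if $\Xi_n$ are Wiener integrals of bounded variance, every limit law of $(S/\sigma,\Xi_n)$ is centred Gaussian.*

*Proof.* – Take $\sigma=1$. By the Cramér–Wold device, it suffices to consider $S'=L'+\sum d_j$, where $L'$ is any Wiener integral such that $\operatorname{Var}S'$ converges, and to obtain a centred normal limit with the limiting variance.

Cut $L'=\sum L_j$ along the intervals $[j,j+1]$. Let $\ell_j$ be the norm of the projection of $S'$ on the Wiener integrals over $[j,j+1]$. Then
$$\sum_j\ell_j^2\le C,\qquad\|L_j\|_2\le\ell_j+\sum_{|i-j|\le8}\|d_i\|_2 .$$
The set $B=\{j:\ell_j>\delta_n\}$ has at most $C\delta_n^{-2}$ elements. If $\delta_n\to0$ slowly enough, the $d_i$ with $i$ within distance $8$ of $B$ have a sum tending to $0$ in $L^2$, and we delete them.

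The Gaussian variable $\sum_{j\in B}L_j$ is now independent of the remaining terms. These form a centred array with a fixed range of dependence, and the sum of their absolute $p$-th moments tends to $0$. Lyapunov's condition alone implies asymptotic normality for such arrays [10, Theorem 4.1]. Along subsequences where their total variance tends to $0$, there is nothing to prove. ∎

## 4. Variance and moments when β ≤ 7

In this section $\beta\le7$, so $\rho$ and all derivatives of $\mu$ are bounded. For $g\in C_c^\infty$, put
$$\|g\|_*^2=\int|\hat g(\omega)|^2\,\omega^2\langle\omega\rangle^{-3}\,d\omega .$$

**LEMMA 3.** – *Uniformly in $g\in C_c^\infty$, we have $\operatorname{Var}S(g)\asymp\rho^{-1}\|g\|_*^2$.*

*Remark 1.* – Fourier analysis of occupation integrals goes back to Berman; see [7]. Here a two-sided bound is needed, for a process that is not stationary.

*Proof.* – We use a standard consequence of the composition theorem, $L^2$ boundedness and Gårding's inequality [14, Chapter 4]. Suppose that a family of symbols satisfies
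$$|\partial_y^i\partial_\omega^ja(y,\omega)|\le C_{ij}\langle\omega\rangle^{-3}\ \text{ for all }i,j,\qquad\operatorname{Re}a(y,\omega)\ge c\langle\omega\rangle^{-3}.\tag5$$
Then, for small $\varepsilon$, $\operatorname{Re}\langle a(\varepsilon x,D)f,f\rangle\asymp\int|\hat f|^2\langle\omega\rangle^{-3}d\omega$.

Write $u=ht$. For $|w|\le2$, the variances of $V(t)$ and $V(t+w)$ and their covariance are
$$v=\int\varphi(r)^2s(u-hr)\,dr,\quad v_+=\int\varphi(r+w)^2s(u-hr)\,dr,\quad k=\int\varphi(r)\varphi(r+w)s(u-hr)\,dr .$$
For $|w|>2$ the two variables are independent. Gaussian interpolation gives
$$\operatorname{Cov}\big(g(V(t)),g(V(t+w))\big)=k\int_0^1E\big[g'(V(t))\,g'(V_\theta)\big]d\theta,$$
where $V_\theta$ has the law of $V(t+w)$ and is jointly Gaussian with $V(t)$, with covariance $\theta k$. Given $Z(t)=z$, the difference $V_\theta-V(t)$ has mean and variance
$$M=\rho w\int_0^1m_h'(u+hwr)\,dr-\Big(1-\frac{\theta k}v\Big)z,\qquad\Sigma=\Big(v_+-\frac{k^2}v\Big)+(1-\theta^2)\frac{k^2}v .$$
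Replace the variable $t$ by $x=\mu(t)+z$. We get $\operatorname{Var}S(g)=\rho^{-1}\langle a(\varepsilon x,D)g',g'\rangle$, where
$$a(y,\omega)=\int_{\mathbb R}\int_{-2}^2\int_0^1\frac{k}{|m_h'(u)|}\,\frac{e^{-z^2/2v}}{\sqrt{2\pi v}}\,e^{i\omega M-\omega^2\Sigma/2}\,d\theta\,dw\,dz,\qquad u=m_h^{-1}(y-\varepsilon z).$$

It remains to check (5). The quotient $(vv_+-k^2)/w^2$ is a Gram determinant of $\varphi$ and $(\varphi(\cdot+w)-\varphi)/w$. It is smooth and bounded below, including at $w=0$. Hence, with $d=w^2+1-\theta$, we have $\Sigma\asymp d$. Also $\Sigma=O(d)$ and $M=O((1+|z|)\sqrt d)$, together with all their derivatives in $u$ and $h$, the function $m_h$ being held fixed.

Every derivative of the integrand in $u,h,\omega$ is therefore $O(e^{-cz^2-c\omega^2d})$. Since $\iint e^{-c\omega^2d}\,d\theta\,dw\le C\langle\omega\rangle^{-3}$, the first part of (5) follows.

The same bounds allow us to replace $u$ by $u_0=m_h^{-1}(y)$ and $h$ by $0$, with an error $O((\varepsilon+h)\langle\omega\rangle^{-3})$. Then $k=s(u_0)\,\varphi*\varphi$. With $b=\rho m_h'(u_0)$, integration in $z$ turns $|m_h'(u_0)|\,a$ into
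$$\int_{-2}^2\int_0^1k(w)\,e^{i\omega bw-\omega^2(k(0)-\theta k(w))}\,d\theta\,dw=e^{-\omega^2k(0)}\sum_{j\ge1}\frac{\omega^{2j-2}}{j!}\,\widehat{k^j}(\omega b).$$
This is positive, because $\hat k\ge0$, $\hat k(0)>0$ and $\hat k*\hat k>0$ everywhere. As $|\omega|\to\infty$, its product with $|\omega|^3$ tends to $\int e^{ibw+k''(0)w^2/2}\,dw>0$. The convergence is uniform, since $b$ is bounded and $s(u_0)\asymp1$. Compactness gives the second part of (5). ∎

**LEMMA 4.** – *Let $\lambda\ge1$, $\Gamma\in C_c^\infty$ and $H=|\Gamma'|+\lambda|\Gamma|$. Then $S(\Gamma')=\sum_je_j$, where $e_j$ depends only on $V$ in $[j,j+1]$, and*
$$\sum_jE|e_j|^p\le C\rho^{-1}\lambda^{-p/2}\int H^p,\qquad1\le p\le7/3 .$$
*The constant does not depend on $\lambda$ or $\Gamma$.*

*Proof.* – We integrate by parts away from the critical points, as in the method of stationary phase. Put
$$q=(V''^2+\lambda^{-2/3})^{1/2},\qquad w=\frac q{q+\lambda V'^2},\qquad B=\frac{V'}{q+\lambda V'^2}.$$
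Since $1=w+\lambda BV'$ and $|V(t)|\to\infty$ as $|t|\to\infty$, we may take
$$e_j=\int_j^{j+1}\big[\Gamma'(V)\,w-\lambda\Gamma(V)\,B'\big]dt .$$
From $|q'|\le|V'''|$, $|B|\le(\lambda q)^{-1/2}$ and $\lambda q^3\ge1$ we get $|B'|\le(3+|V'''|)w$. Thus
$$|e_j|\le\int_j^{j+1}H(V)(3+|V'''|)\,w\,dt .$$

Split $[j,j+1]$ into
$$E_1=\{|V''|>\lambda^{-1/3}\},\qquad E_2=\{|V''|\le\lambda^{-1/3},\ |V'''|>\lambda^{-1/6}\},$$
and the remainder $E_3$. On $[j,j+1]$, let $M=1+\sup|V''|$, and let $\nu$ be $3$ plus the number of zeros of $V^{(4)}$. By Rolle's theorem, $V'$ and $V''$ take each value at most $\nu$ times. Banach's formula [2] then gives
$$\int_{E_1}w|V''|\,dt\le\nu\int\frac{M\,dx}{M+\lambda x^2}=\pi\nu\sqrt{M/\lambda},\qquad|E_2|\le2\nu\lambda^{-1/6}.$$
By Hölder's inequality on each of the three sets,
$$|e_j|^p\le C(\nu M)^{p-1}\int_j^{j+1}H^p(V)(3+|V'''|)^p\,w\,\Big[(\sqrt\lambda|V''|)^{1-p}\mathbf 1_{E_1}+\lambda^{(1-p)/6}\mathbf 1_{E_2}+\mathbf 1_{E_3}\Big]dt.\tag6$$

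Fix $t\in[j,j+1]$ and condition on $\mathbf z=(Z,Z',Z'',Z''')(t)$. By Gaussian regression, the suprema on $[j,j+1]$ of the derivatives of $V$ have conditional moments bounded by polynomials in $|\mathbf z|$.

The same holds for $\nu$, by an argument of Nualart and Wschebor (see [1, Chapter 3]), which we recall. Fourier transformation shows that $\varphi^{(4)}(t'-\cdot)$ is not in the span of the $\varphi^{(i)}(t-\cdot)$, $i\le3$. So the conditional variance of $V^{(4)}(t')$ is bounded below for $|t'-t|\le1$. If $V^{(4)}$ has $kl$ zeros, one of $l$ equal subintervals contains $k$ of them, and at its midpoint $|V^{(4)}|\le l^{-k}\sup|V^{(4+k)}|$. Distinguishing whether this supremum exceeds $l^{k/2}$, we find
$$P(\nu\ge kl+3\mid\mathbf z)\le C_k(1+|\mathbf z|)\,l^{1-k/2}\qquad\text{for all }k,l .$$

The vector $(Z,V',V'',V''')(t)$ has a density bounded by $Ce^{-c|x|^2}$, where $x=(x_0,\dots,x_3)$. This absorbs all the polynomial factors in the expectation of (6). Integrate first in $x_1$, using $\int w\,dx_1=\pi\sqrt{q/\lambda}$, and then in $x_2,x_3$. Up to constants, the three terms give
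$$\lambda^{-p/2}\int|x_2|^{3/2-p}e^{-cx_2^2}\,dx_2,\qquad\lambda^{-(5+p)/6},\qquad\lambda^{-7/6}.$$
Each is $O(\lambda^{-p/2})$. Finally, $\iint H^p(\mu(t)+x_0)\,e^{-cx_0^2}\,dx_0\,dt\le C\rho^{-1}\int H^p$. ∎

## 5. G-deviation: non-normal limits

Let $\phi(x)=\exp(-1/(1-x^2))\mathbf 1_{|x|<1}$. For $j\ge1$ put $\omega_j=2^{j^2}$ and $\gamma_j=c_*\exp(-\omega_j^{1/6})$, with $c_*$ chosen so that $\sum_{j\ge1}\gamma_j=1/4$. With $C_*$ a normalizing constant, the kernel
$$\varphi_*(x)=C_*\,\phi(x)\Big(1+2\sum_{j\ge1}\gamma_j\cos\omega_jx\Big)$$
satisfies (H1).

**THEOREM 1.** – *Assume (H1)–(H4), $0\le\alpha<1/2$ and $(19+4\alpha)/3<\beta<8-2\alpha$. If $\beta>7$, assume also that $\varphi=\varphi_*$. Then there are a continuous $G\in\mathcal C^\alpha(J)$ and constants $A_n$ and $B_n\to\infty$ such that, along a subsequence,*
$$\frac{D_{n,G}-A_n}{B_n}\xrightarrow{\mathcal D}\xi,$$
*where $\xi$ is neither constant nor normal. Consequently, no centring and scaling of $D_{n,G}$ converge in distribution to $N$.*

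*Remark 2.* – The function $G$ does not depend on $n$. The density, the kernel and the window satisfy all the assumptions of [4, Theorem 4]. Only the smoothness of $G$ has been lowered.

*Proof.* – The last assertion follows from the convergence of types theorem.

*Reduction.* It suffices to find, along a subsequence, smooth $G_n$ supported in $J$ and constants $a_n,b_n$ such that
$$\|G_n\|_{(\alpha)}\to0,\qquad b_n/c_n\to\infty,\qquad(T_n(G_n)-a_n)/b_n\xrightarrow{\mathcal D}\xi .\tag7$$
Indeed, changing one observation changes $Y_n$ by at most $2c_n/\sqrt n$ in $L^1$. The Efron–Stein inequality therefore gives $\operatorname{Var}T_n(f)\le2c_n^2\|f'\|_\infty^2$ for smooth $f$. Choose $n_k$ inductively so that
$$\|G_{n_k}\|_{(\alpha)}\le2^{-k}\min(1,b_{n_1},\dots,b_{n_{k-1}}),\qquad c_{n_k}\sum_{i<k}\|G_{n_i}'\|_\infty\le b_{n_k}/k,$$
and set $G=\sum_kG_{n_k}$. At $n=n_k$, the terms $i<k$ contribute a constant plus $o_P(b_n)$, and the terms $i>k$ contribute at most $2^{-k}b_n$. This proves the theorem with $B_n=b_n/c_n$ along the subsequence.

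Fix $y_*$ in the interior of $J$, and $\alpha'>\alpha$ for which (1) still holds. Our $G_n$ will be supported within $O(h)$ of $y_*$. On an overwhelming event, $T^W(G_n)$ then depends only on $dW$ in a deterministic set of length $O(h+\varepsilon\log n)$. It is thus asymptotically independent of $\Xi$, and by (3) any limit law for $T^W(G_n)$ also holds for $T^b(G_n)$. By (2), we may therefore replace $T_n$ by $T^W$ in (7), provided that
$$\eta_n\|G_n'\|_\infty=o(b_n).\tag8$$

*(a) The case $\beta\le7$.* For a small fixed $\kappa>0$, take
$$G_n(y)=h^{\alpha'}\varphi'\Big(\frac{y-y_*}{\kappa h}\Big),\qquad\lambda=\frac1{\kappa\rho}\ge1,\qquad b_n=h^{1+\alpha'}\lambda^{-1/2}.$$
Then $\|G_n\|_{(\alpha)}\to0$, and $b_n/c_n\asymp h^{(19+4\alpha'-3\beta)/4}\to\infty$. Also $\eta_n\|G_n'\|_\infty/b_n\asymp\varepsilon^{5/2}h^{-1/2}\log n\to0$, because $\varepsilon\le h^{2/3}$.

Up to a negligible term, each branch contributes $\sqrt\lambda\,S(g)$ to $T^W(G_n)/b_n$, where $g$ is a translate of $\varphi'(\lambda\,\cdot)$. We have $\|g\|_*^2\ge c\lambda^{-2}$. Moreover $g=\Gamma'$ with $\Gamma\in C_c^\infty$ and $\int H^p\le C/\lambda$. Lemmas 3 and 4 give, with constants independent of $\kappa$,
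$$\operatorname{Var}\big(\sqrt\lambda\,S(g)\big)\ge c\kappa,\qquad\sum_jE|\sqrt\lambda\,e_j|^p\le C\kappa\quad(p=1,\,2,\,7/3).$$
Hence $\xi_n=(T^W(G_n)-ET^W(G_n))/b_n$ satisfies
$$E\xi_n^2\ge c\kappa,\qquad E|\xi_n|\le C\kappa,\qquad E|\xi_n|^{7/3}\le C .$$
The last bound is Rosenthal's inequality, applied to each residue class of $j$ modulo $3$.

Any subsequential limit $\xi$ is thus centred and non-constant, and $E|\xi|\le C\sqrt\kappa\,(E\xi^2)^{1/2}$. It cannot be normal once $C\sqrt\kappa<\sqrt{2/\pi}$.

*(b) The case $\beta>7$.* Take $n=\lceil\exp(\omega_j^{1/3})\rceil$ with $j\to\infty$. Then $\omega_j$ and $1/\gamma_j$ are $n^{o(1)}$, whereas $e^{-c\sqrt{\omega_j}}$ is smaller than every power of $1/n$.

Let $u_i\in I_i$ solve $s''(u_i)=y_*$. Put $m_*=\min_i|s'''(u_i)|$, $r_i=s'''(u_i)/m_*$ and $\kappa_i=\sqrt{s(u_i)}/m_*$, so that $|r_i|\ge1$. Take
$$f(x)=\phi(x)\cos(2\omega_jx),\qquad G_n(y)=h^{\alpha'}f\Big(\frac{y-y_*}{m_*h}\Big),\qquad b_n=h^{1+\alpha'}\tau^2\omega_j^2\gamma_j^2 .$$
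Then $\|G_n\|_{(\alpha)}\to0$ and $b_n/c_n=h^{(\beta-8+2\alpha')/2+o(1)}\to\infty$. Condition (8) holds, since $\eta_n\|G_n'\|_\infty/b_n=h^{2+o(1)}$.

On $I_i$ write $u=u_i+ht$. On an overwhelming event only $|t|\le2$ contributes. Uniformly in this range,
$$\frac{Y^W(u)-y_*}{m_*h}=r_it+\tau\kappa_iZ_*(t)+O_P(h),\qquad Z_*(t)=\int\varphi_*(t-x)\,dW(x),$$
with independent rescaled Brownian motions for different branches. By Taylor's formula, the contribution of $I_i$, divided by $h^{1+\alpha'}$, is a constant plus
$$\tau\kappa_i\int f'(r_it)Z_*(t)\,dt+\frac{\tau^2\kappa_i^2}2\int f''(r_it)Z_*(t)^2\,dt+O_P\big(\omega_j^3(h+\tau^3)\big).\tag9$$
The remainder is $o_P(\tau^2\omega_j^2\gamma_j^2)$, because $7<\beta<8$.

Set $\omega_{-l}=-\omega_l$, $\gamma_{-l}=\gamma_l$, $\omega_0=0$ and $\gamma_0=1$. Then
$$Z_*(t)=C_*\sum_{l\in\mathbb Z}\gamma_le^{\mathrm i\omega_lt}\zeta_l(t),\qquad\zeta_l(t)=\int\phi(t-x)e^{-\mathrm i\omega_lx}\,dW(x).$$
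Insert this in (9). We obtain single and double Wiener integrals over a bounded set, and the corresponding means. Their kernels are Fourier transforms in $t$ of products of translates and fixed dilates of $\phi,\phi',\phi''$. The transforms are evaluated at
$$\omega_l\pm2r_i\omega_j\qquad\text{or}\qquad\omega_l+\omega_{l'}\pm2r_i\omega_j .$$

The function $\phi$ belongs to the Gevrey class of order $2$, so these transforms are uniformly $O(e^{-c\sqrt{|\omega|}})$. Since $\omega_{j+1}/\omega_j\to\infty$, all the above frequencies exceed $c\omega_j$ in modulus, except those that vanish because $|r_i|=1$ and $l=l'=\pm j$. As $\sum\gamma_l<\infty$, the other terms have a negligible sum.

Thus branches with $|r_i|>1$ do not contribute to the limit. For $|r_i|=1$, expression (9) equals
$$-2C_*^2\kappa_i^2\,\tau^2\omega_j^2\gamma_j^2\Big(\int\phi\,\operatorname{Re}(\zeta_j^2)\,dt+o_P(1)\Big).$$
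By the Riemann–Lebesgue lemma, $\sqrt2(\operatorname{Re}\zeta_j,\operatorname{Im}\zeta_j)$ converges in law to a pair $(Z_{i,1},Z_{i,2})$ of independent copies of $\int\phi(t-x)\,dW(x)$. The convergence holds in $C[-1,1]$, since $E|\zeta_j'|^2$ is bounded. Hence (7) holds with
$$\xi=-C_*^2\sum_{i:\,|r_i|=1}\kappa_i^2\int\phi\,(Z_{i,1}^2-Z_{i,2}^2)\,dt .$$
This is a non-zero element of the second Wiener chaos. Its fourth cumulant is positive, so it is not normal. ∎

## 6. G-deviation: normal limits

**THEOREM 2.** – *Assume (H1)–(H4), $0\le\alpha\le1/2$, and either $\beta\le(19+4\alpha)/3$ or $\beta\ge8-2\alpha$. Then, for every $G\in\mathcal C^\alpha(J)$ that is not almost everywhere zero,*
$$\frac{D_{n,G}}{\sqrt{\operatorname{Var}D_{n,G}}}\xrightarrow{\mathcal D}N .$$

*Remark 3.* – For $\alpha=1/2$, every $\beta>5$ is allowed. Combined with Theorem 1 at $\beta=7$, this shows that, for each kernel, $1/2$ is the smallest Hölder exponent that guarantees normality for all the windows (H4).

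*Remark 4.* – Theorem 2 does not contain [4, Theorem 4], which needs less smoothness of $s$ and $\varphi$ and no condition on the support of $G$. Roughness of $G$ at critical or boundary values of $s''$ is not treated here. For $7<\beta<8-2\alpha$, we do not claim that every kernel admits a counterexample.

*Proof.* – If $\beta>7$, let $G_n=G$. If $\beta\le7$, the hypothesis implies $\beta\le(19+4\alpha)/3$, and we let $G_n=G*\varphi_\delta$ with $\delta=\varepsilon h^{7/5}$. We shall prove two statements.

(i) $\operatorname{Var}\big(T_n(G)-T^b(G_n)\big)=o(c_n^2)$.

(ii) On each branch, with $g=G_n(\varepsilon\,\cdot)$, the variable $S(g)-ES(g)$ satisfies the hypotheses of Lemma 2, up to a negligible term.

These suffice. Let $\xi_n$ be $T^W(G_n)$, standardized. By (ii) and the independence of the branches, every limit law of $(\xi_n,\Xi)$ is centred Gaussian and $\xi_n\xrightarrow{\mathcal D}N$. In particular $\xi_n^2$ is uniformly integrable.

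Weighting by (3) preserves this uniform integrability. It turns each limit law into another centred Gaussian law, whose first coordinate has variance at least $1-F(U)$. So the standardized $T^b(G_n)$ tends to $N$. Its variance before standardization is at least $c\,c_n^2$ by Lemma 1, and (i) gives the theorem.

To reach the end points of (1), we need one more consequence of Lemma 1. Put
$$A(r)=\sup_{0<|x-y|\le r}\frac{|G(x)-G(y)|}{|x-y|^\alpha}.$$
If $G'\notin L^2$, then $\sigma_n/c_n\to\infty$. If $G'\in L^2$, we use the continuous version of $G$ in $A$ and in (ii), which does not change $S(g)$. The Cauchy–Schwarz inequality then gives $A(r)\to0$ as $r\to0$, since $\alpha\le1/2$. In both cases,
$$\sigma_n\ge c\,c_n,\qquad A(r_n)\,c_n/\sigma_n\to0\quad\text{whenever }r_n\to0 .\tag{10}$$
Below, $\sigma=\sigma_n/h$ is the standard deviation of $S(g)$.

### 6.1. The case β ≤ 7

*Proof of (i).* By (2),
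$$\|T_n(G_n)-T^b(G_n)\|_{L^2}\le C\eta_n/\delta=C\varepsilon h^{3/5}\log n=o(c_n).$$
It remains to treat $R=G-G_n$. The function $r=R(\varepsilon\,\cdot)$ has a primitive $\Gamma$, and
$$\|r\|_\infty\le Ch^\alpha,\qquad\|\Gamma\|_\infty\le Ch^{\alpha+7/5}.$$
Indeed, $G*K(\cdot/\delta)$ is a primitive of $R$, where $K(x)=\mathbf 1_{x\ge0}-\int_{-\infty}^x\varphi$ has compact support and integral zero.

We use Poissonization, as in [3] and [12]. The restriction of the sample to $U$ has a bounded density with respect to the Poisson process of intensity $ns$ on $U$; this follows from Stirling's formula and $F(U)<1$. It is therefore enough to bound the variance in the Poisson model. In that model, the process $\tilde V(t)=Y_n(ht)/\varepsilon$ is $2$-dependent. It equals a deterministic function plus $(nh)^{-1/2}\sum_i\varphi(t-t_i)$, where the points $t_i$ have intensity at least $c\,nh$.

For $|w|\le2$ let
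$$\Phi_w(x)=\Big(\varphi(x),\ \frac{\varphi(x+w)-\varphi(x)}w\Big),$$
extended by continuity to $w=0$. Its coordinates are linearly independent and supported in $[-3,3]$, so their derivatives are linearly independent too. Hence $(x_1,x_2)\mapsto\Phi_w(x_1)+\Phi_w(x_2)$ is a local diffeomorphism somewhere in $(-3,3)^2$. By compactness in $w$, the image of the uniform law on this square dominates $c$ times a translate of $\pi_0\otimes\pi_0$. Here $\pi_0$ is a fixed density with small support and finite Fisher information.

Extract from the $t_i$ an independent homogeneous Poisson process of rate $c\,nh$ on $[t-3,t+3]$, and group its points in pairs at random. Outside an event of probability $Ce^{-cnh}$, a number $k\ge c\,nh$ of the pairs have their image drawn from the component above.

Condition on everything except the second coordinates of these $k$ images. Then $\tilde V(t)$ is fixed. Moreover $\tilde V(t+w)$ is a constant plus $w(nh)^{-1/2}$ times a sum of $k$ independent variables of law $\pi_0$. By Stam's inequality [13], the Fisher information of this sum is at most $C/k$. So the density $f$ of the sum divided by $\sqrt{nh}$ satisfies $\|f'\|_1\le C$.

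An integration by parts now bounds the conditional mean of $r(\tilde V(t+w))$ by $C\|\Gamma\|_\infty/|w|$. Consequently,
$$\big|\operatorname{Cov}\big(r(\tilde V(t)),\,r(\tilde V(t+w))\big)\big|\le Ch^{2\alpha}\min(1,h^{7/5}/|w|).$$
Integration gives $\operatorname{Var}T_n(R)\le Ch^{12/5+2\alpha}\log n$. This is $o(c_n^2)$, since $c_n^2\asymp h^{\beta-4}$ and $\beta-4\le(7+4\alpha)/3$.

*Proof of (ii).* Let $\Psi(x)=\int_x^{2x}\varphi$, which is smooth, odd and supported in $[-1,1]$. We have the Littlewood–Paley decomposition
$$g=g*\varphi+\sum_{\lambda=1,2,4,\dots}\Gamma_\lambda',\qquad\Gamma_\lambda=g*\Psi(\lambda\,\cdot).$$
Put $H_\lambda=|\Gamma_\lambda'|+\lambda|\Gamma_\lambda|$ and $a=\varepsilon^\alpha A(2\varepsilon)$. Both $\Psi$ and $\Psi'$ have integral zero. Plancherel's theorem, the Cauchy–Schwarz inequality in frequency and the Hölder bound on $g$ therefore give
$$\|H_\lambda\|_2\le C\lambda^{1/2}\|g\|_*,\qquad\|H_\lambda\|_\infty\le C\min\big(\lambda\|g\|_*,\ a\lambda^{-\alpha}\big).\tag{11}$$
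By Lemma 3, $\|g\|_*\le C\sigma\sqrt\rho$. Apply Lemma 4 with $p=7/3$, and set $\Theta=a\rho^{\alpha+1/2}/\sigma$. The terms $e_{j,\lambda}$ associated with $\Gamma_\lambda$ satisfy
$$\Big(\sum_jE|e_{j,\lambda}|^p\Big)^{1/p}\le C\sigma\min\big((\lambda\rho)^{1/2},\ \Theta\,(\lambda\rho)^{-\alpha-1/2}\big)^{1/7}.\tag{12}$$

For $g_0=g*\varphi$, use the terms $\int_j^{j+1}[g_0(V)-g_0(\mu)]\,dt$. The sum of their absolute $p$-th moments is at most
$$C\iint|g_0(\mu(t)+z)-g_0(\mu(t))|^pe^{-cz^2}\,dz\,dt\le C\rho^{-1}\|g_0'\|_p^p .$$
Since $g_0'$ obeys (11) with $\lambda=1$, these terms obey (12) with $\lambda=1$.

Let $d_j$ be the centred sum of all the terms of index $j$. Then $S(g)-ES(g)=\sum_jd_j$. Summing the two geometric series in (12), we obtain
$$\Big(\sum_jE|d_j|^p\Big)^{1/p}\le C\sigma\,\Theta^{1/(14+14\alpha)}.$$
Finally, by (10),
$$\Theta=A(2\varepsilon)\frac{c_n}{\sigma_n}\,h^{1+\alpha}\varepsilon^{-3/2}\asymp A(2\varepsilon)\frac{c_n}{\sigma_n}\,h^{(19+4\alpha-3\beta)/4}\longrightarrow0 .$$

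### 6.2. The case β > 7

Here $\beta\ge8-2\alpha$, and $\tau\to0$ at a polynomial rate.

*Proof of (i).* On an overwhelming event, all convex combinations $y_a$ of $Y_n$ and $Y^b$ satisfy $|y_a'|\ge c$ and $|y_a''|\le C/h$ on the branches. By (4) and (2),
$$\|T_n(G)-T^b(G)\|_{L^2}\le C\eta_n/h=Cc_n^2\log n=o(c_n).$$

*Proof of (ii).* Put $\bar m(x)=m_h(hx)/h$ and $f(x)=G(m_h(hx))$. On an overwhelming event, $Z$ and its first four derivatives are bounded by $\log n$ on the rescaled branch. The equation
$$\bar m(x+\zeta)+\tau Z(x+\zeta)=\bar m(x)$$
then has a unique small solution $\zeta(x)$ near the support of $f$. The substitution $t=x+\zeta(x)$ gives $S(g)=\int f\,(1+\zeta')\,dx$, up to a negligible term. Taylor's formula in $\tau$ yields $\zeta=\tau\zeta_1+\tau^2\zeta_2+\zeta_3$, where
$$\zeta_1=-\frac Z{\bar m'},\qquad\zeta_2=\frac{ZZ'}{\bar m'^2}-\frac{\bar m''Z^2}{2\bar m'^3},\qquad|\zeta_3|+|\zeta_3'|\le C(\tau\log n)^3 .$$

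Take a smooth partition of unity $\chi_j=\chi(\cdot-j)$, with $\chi$ supported in $[-1,1]$. Define
$$L=\tau\int f\zeta_1',\qquad Q_j=\tau^2\int(f-f(j))(\chi_j\zeta_2)',\qquad R_j=\int(f-f(j))(\chi_j\zeta_3)' .$$
We set $R_j=0$ if the bounds on $Z$ fail on $[j-2,j+2]$. Only $O(1/h)$ of these terms are non-zero, and $Q_j,R_j$ depend only on $dW$ in $[j-3,j+3]$. Up to a constant and a negligible term, $S(g)$ equals $\tilde S=L+\sum_j(Q_j+R_j)$.

On the support of $\chi_j$ we have $|f-f(j)|\le Ch^\alpha A(Ch)$. Also $\sigma=(\sigma_n/c_n)\,\tau\sqrt h$, and $h^{\alpha-1/2}\tau\asymp h^{(\beta-8+2\alpha)/2}$ is bounded. By (10),
$$\max_j\|Q_j\|_{L^2}=o(\sigma),\qquad|R_j|\le C\sigma\tau\log^3n .\tag{13}$$
Fix $p>2$ so large that $h^{-1}(\tau\log^3n)^p\to0$, and decompose $\tilde S$ into Wiener chaoses. The first chaos is the linear term of Lemma 2.

The kernel $k(x,y)$ of the second chaos is supported in $|x-y|\le6$. Let $d_j'$ be its double Wiener integral over $\{j\le\max(x,y)<j+1\}$. These variables are orthogonal, so $\sum_jE|d_j'|^2\le C\sigma^2$. By (13), $\max_j\|d_j'\|_{L^2}=o(\sigma)$. Since all $L^p$ norms are equivalent on a fixed chaos, $\sum_jE|d_j'|^p=o(\sigma^p)$.

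The higher chaoses sum to $\sum_jd_j''$, where $d_j''$ is $R_j$ minus its projections on the chaoses of orders $0$, $1$ and $2$. By the same equivalence of norms, $\|d_j''\|_{L^p}\le C\sigma\tau\log^3n$. Hence $\sum_jE|d_j''|^p=o(\sigma^p)$.

Thus (ii) holds with $d_j=d_j'+d_j''$, and Theorem 2 is proved. ∎

## References

[1] Azaïs J.-M., Wschebor M., Level Sets and Extrema of Random Processes and Fields, Wiley, Hoboken, 2009.

[2] Banach S., Sur les lignes rectifiables et les surfaces dont l'aire est finie, Fund. Math. 7 (1925) 225–237.

[3] Beirlant J., Mason D.M., On the asymptotic normality of $L_p$-norms of empirical functionals, Math. Methods Statist. 4 (1995) 1–19.

[4] Berzin-Joseph C., Deviation in kernel density estimation: super-optimal case, C. R. Acad. Sci. Paris, Série I 330 (2000) 825–830.

[5] Berzin-Joseph C., León J., Ortega J., Convergence of non-linear functionals of smoothed empirical processes and kernel density estimates, Statistics 37 (2003) 217–242.

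[6] Csörgő M., Horváth L., Central limit theorems for $L_p$-norms of density estimators, Probab. Th. Rel. Fields 80 (1988) 269–291.

[7] Geman D., Horowitz J., Occupation densities, Ann. Probab. 8 (1980) 1–67.

[8] Giné E., Mason D.M., Zaitsev A.Yu., The $L_1$-norm density estimator process, Ann. Probab. 31 (2003) 719–768.

[9] Hall P., Central limit theorem for integrated square error of multivariate nonparametric density estimators, J. Multiv. Anal. 14 (1984) 1–16.

[10] Janson S., A central limit theorem for $m$-dependent variables, arXiv:2108.12263, 2021.

[11] Komlós J., Major P., Tusnády G., An approximation of partial sums of independent RV's, and the sample DF. I, Z. Wahrsch. Verw. Gebiete 32 (1975) 111–131.

[12] Mason D.M., Polonik W., Asymptotic normality of plug-in level set estimates, Ann. Appl. Probab. 19 (2009) 1108–1142.

[13] Stam A.J., Some inequalities satisfied by the quantities of information of Fisher and Shannon, Information and Control 2 (1959) 101–112.

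[14] Zworski M., Semiclassical Analysis, Graduate Studies in Mathematics 138, Amer. Math. Soc., Providence, 2012.
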